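\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{A Sample Complexity Lower Bound for Tomography of Structured Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\Omega(k/\delta^2)$ copies are needed to learn, to trace distance $\delta$, a mixed state of any rank whose purification ranges over a $k$-dimensional algebraic family. The implied constant depends only on two averages over the family. It is universal for all orbits of self-adjoint algebraic groups, for matrix product states after degradable noise, and for locally purified density operators. The lower bounds of Yuen and of Scharnhorst, Spilecki and Wright are the case of the group $GL_d$. The case of diagonal groups shows that every $k$-dimensional exponential family with bounded statistics has sample complexity $\Theta(k/\delta^2)$ in total variation, with universal constants.
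\end{abstract}

\section{Background}

In tomography over a known family $\mathcal F$ of density matrices, an algorithm measures $n$ copies of an unknown $\rho\in\mathcal F$ and must name a state $\sigma$ near $\rho$ with probability at least $2/3$. Nearness means either trace distance $\frac12\|\rho-\sigma\|_1\le\delta$ or fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2\ge1-\epsilon$. A lower bound of $\Omega(k/\delta^2)$ for the first task implies $\Omega(k/\epsilon)$ for the second.

The problem is solved when $\mathcal F$ consists of all rank-$r$ states in dimension $d$. Following Haah et al.~\cite{HHJ} and O'Donnell and Wright~\cite{OW}, Yuen~\cite{Yuen} proved the fidelity lower bound $\Omega(rd/\epsilon)$. Pelecanos, Spilecki and Wright~\cite{PSW} matched it, and Scharnhorst, Spilecki and Wright~\cite{SSW} proved the optimal trace distance lower bound $\Omega(rd/\delta^2)$.

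For a structured family one expects the number of parameters to take the place of $rd$. Cram\'er--Rao theory~\cite{GL,GM} supports this when the family is fixed and the error tends to zero, but the asymptotic statement does not say how small the error must be. At fixed accuracy, optimal bounds have been found case by case, for example for Gaussian states~\cite{CFG}, covariant states~\cite{YOPG} and classical Ising models~\cite{DMR}.

Yuen's proof suggests a general principle: a mixed state should be as hard to learn as its purification. His reduction spends $O(r^2/\epsilon)$ further copies to recover the purification from its marginal. A structured many-body state typically has exponential rank and polynomially many parameters, so this cost is far larger than the bound one wants to prove. We give a version of the principle in which the rank does not appear.

\paragraph{The result.}
Identify vectors $\psi\in A\otimes B$ with matrices, so that the marginal on $A$ is $\rho(\psi)=\psi\psi^\dagger$. Unmarked norms are Euclidean or Hilbert--Schmidt. Let $X\subseteq\PP(A\otimes B)$ be an irreducible complex projective variety of dimension $k\ge1$, possibly singular. Let $S$ be the manifold of unit vectors representing smooth points of $X$, and let $\mu$ be its normalized volume.

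For $\psi\in S$, let $Q_\psi$ project onto the $(k+1)$-dimensional tangent space of the cone over $X$. Let $T_\psi$ be the $k$-dimensional subspace of it orthogonal to $\psi$. We write $\nabla$ for the gradient along $T_\psi$, so $|\nabla f|^2$ is the sum of $\|\partial_uf\|^2$ over the $2k$ vectors $u$ of a real orthonormal basis of $T_\psi$. A \emph{Gaussian tangent vector} is a centered isotropic Gaussian $v\in T_\psi$ with $\E\|v\|^2=1$. Put
\[
g_\psi(v)=\sup_{Y=Y^\dagger,\ Y\psi\ne0}\frac{(\mathrm{Re}\langle Y\psi,v\rangle)^2}{\|Y\psi\|^2},
\]
where $Y$ acts on $A$. This is the squared length of the projection of $v$ onto the real subspace $\{Y\psi\}$. It is also one quarter of the quantum Fisher information of the marginal in the direction $v$.

With $\psi\sim\mu$ and $v$ a Gaussian tangent vector, define the \emph{visibility} and the \emph{curvature} of $X$ by
\[
\alpha=\E\,g_\psi(v),\qquad \kappa=1+\frac{\E|\nabla Q|^2}{4k^2}.
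\]
Both are easy to control. The visibilities of the two marginals add up to exactly $1$ (Lemma~\ref{lem:vis}), and $\kappa$ is bounded by a ratio of intersection numbers (Lemma~\ref{lem:curv}).

\begin{theorem}\label{thm:main}
There is a universal $c>0$ with the following property. Draw $\psi\sim\mu$, put $\rho=\rho(\psi)$, and let $\sigma$ be the state output by any measurement of $\psi^{\otimes n}$. Then
\[
\Pr\left[1-F(\rho,\sigma)\ge\frac{c\,\alpha^2}{\kappa+n/k}\right]\ge c\,\alpha^2,
\qquad
\Pr\left[\|\rho-\sigma\|_1\ge\frac{c\,\alpha^3}{\kappa\sqrt{\kappa+n/k}}\right]\ge\frac{c\,\alpha^3}{\kappa}.
\]
\end{theorem}

The algorithm is given the purification, and its output need not belong to the family. Nothing is assumed about the rank or the eigenvalues of $\rho$. In the corollaries below, $0<\delta\le\delta_0$, and $\delta_0$ and all implied constants are universal.

\begin{corollary}\label{cor:orbit}
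Let $G\subseteq GL_d(\C)$ be a connected algebraic group closed under adjoints, and let $\rho_0$ be any state. If the family
\[
\mathcal F=\{g\rho_0g^\dagger/\Tr(g\rho_0g^\dagger):g\in G\}
\]
has real dimension $m$, then tomography over $\mathcal F$ needs $\Omega(m/\delta^2)$ copies.
\end{corollary}

For $G=GL_d$ this gives a new proof of the bounds of~\cite{Yuen,SSW}. For $\rho_0=I/d$ the family consists of the Gibbs states of the Hamiltonians in the Lie algebra of $G$, such as the fermionic Gaussian states. For a tensor product of general linear groups it consists of the states obtained from $\rho_0$ by invertible local filtering. Diagonal groups give a statement in classical statistics.

\begin{corollary}\label{cor:exp}
Let $T=(T_1,\dots,T_k)$ be bounded real functions on a probability space, with $1,T_1,\dots,T_k$ linearly independent modulo null sets. Learning the densities $p_\theta\propto e^{\theta\cdot T}$, $\theta\in\R^k$, to total variation distance $\delta$ takes $\Theta(k/\delta^2)$ samples.
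\end{corollary}

The upper bound here is classical~\cite{DL}. Devroye, Mehrabian and Reddad~\cite{DMR} proved the lower bound for Ising models. The corollary allows interactions of any order and any base measure. We know of no earlier lower bound that is uniform over these families or over those of Corollary~\ref{cor:orbit}.

Our last application is to tensor networks, for which upper bounds are studied in~\cite{CMS,Qin}. A channel is \emph{degradable} if its environment's output is obtained by applying a second channel to its own output. Examples are dephasing of any strength, amplitude damping or erasure with probability at most $1/2$, and tensor products of these.

\begin{corollary}\label{cor:mps}
Consider open-boundary matrix product states $\psi$ with bond dimension $\chi$ on $N\ge4\lceil\log_q\chi\rceil$ sites of dimension $q\ge2$. Even given copies of $\psi$ itself:
\begin{enumerate}
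\item[(a)] for every degradable channel $\mathcal N$, learning $\mathcal N(|\psi\rangle\langle\psi|)$ needs $\Omega(Nq\chi^2/\delta^2)$ copies;
\item[(b)] if each site is $\C^d\otimes\C^d$, learning the locally purified state obtained by tracing out every second factor needs $\Omega(Nd^2\chi^2/\delta^2)$ copies.
\end{enumerate}
\end{corollary}

\section{The argument}

Given a tomography algorithm, we construct two purifications whose marginals it estimates equally well with the same output.
\begin{enumerate}
\item Draw $\psi\sim\mu$ and run the algorithm, obtaining an outcome $j$ and an estimate $\sigma_j$.
\item Starting from $\psi$, run for time $t$ a diffusion that preserves the posterior distribution given $j$. Call the endpoint $\psi'$.
\item Compare $\rho(\psi')$ with $\rho(\psi)$. If the algorithm is accurate, both are near $\sigma_j$, and hence near each other.
\end{enumerate}
We will see that $\psi'$ is close to $\psi+\sqrt t\,v$, with $v$ a Gaussian tangent vector, as long as $t\ll\min(k/n,1/\kappa)$. Such a step moves the marginal by about $\sqrt t$, which limits the accuracy.

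Fisher information controls the posterior here as it does in the van Trees inequality~\cite{GL}. Exchangeable pairs made by small random motions on a manifold are familiar from Stein's method~\cite{Meckes}.

Rounding the output to a fine net, we may assume that the measurement $\{E_j\}$ has finitely many outcomes. Replacing the outcome by a uniformly random one with a tiny probability, we may also assume that every $p_j(\psi)=\langle\psi^{\otimes n},E_j\psi^{\otimes n}\rangle$ is positive on the unit sphere. Both changes can be made arbitrarily small and are absorbed into $c$. We assume $\alpha>0$ and write $\Lambda=\sqrt{\kappa+n/k}$.

\subsection{Moving the purification}

\begin{lemma}\label{lem:couple}
There is a universal $C_0\ge1$ such that, for every $t>0$, there are random variables $(j,\psi,\psi',v)$ with the following properties.
\begin{enumerate}
\item[(i)] Both $(j,\psi)$ and $(j,\psi')$ have the joint law of the outcome and the input, and $(\psi,\psi')$ has the same law as $(\psi',\psi)$.
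\item[(ii)] Given $(j,\psi)$, the vector $v$ is a Gaussian tangent vector at $\psi$.
\item[(iii)] The remainder $e=\psi'-\psi-\sqrt t\,v$ satisfies $\E\|e\|^2\le C_0t^2\Lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two standard facts about varieties. First, linear functions are harmonic on the smooth part of a complex cone. The Laplacian of the $(2k+1)$-dimensional manifold $S$ therefore sends the position vector $\psi$ to $-(2k+1)\psi$. The phase direction contributes $-\psi$, so
\begin{equation}\label{eq:min}
\operatorname{div}\nabla\psi=-2k\psi.
\end{equation}

Second, there are smooth compactly supported functions $\zeta:S\to[0,1]$ for which $\int\big((1-\zeta)^2+|\nabla\zeta|^2\big)d\mu$ is arbitrarily small~\cite{LT}. Indeed, on a resolution of $X$ the singular set pulls back into a divisor. A divisor has real codimension two, and so has zero capacity for a smooth K\"ahler form $\tilde\omega$. The pullback $\omega$ of the Fubini--Study form is at most a constant times $\tilde\omega$, so the energy $\int i\partial\zeta\wedge\bar\partial\zeta\wedge\omega^{k-1}$ of the usual cutoffs also tends to zero.

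Fix $j$. The posterior is $\nu=w\mu$, where $w=p_j/\int p_j\,d\mu$ is smooth, positive and bounded. Let $P_\psi=Q_\psi-|\psi\rangle\langle\psi|$ be the projector onto $T_\psi$, and define
\[
\mathcal Lf=\frac1{4kw}\operatorname{div}(w\zeta^2\nabla f).
\]
This operator has the form $\frac12\sum_lV_l^2+V_0$, where $V_l=\zeta Pu_l/\sqrt{2k}$ for a fixed real orthonormal basis $(u_l)$ of $A\otimes B$. All these vector fields, including $V_0$, are smooth and compactly supported on $S$. Thus $\mathcal L$ generates a diffusion $(Z_s)$ defined for all time, whose semigroup preserves $C_c^\infty(S)$. Since $\mathcal L$ is symmetric in $L^2(\nu)$, the diffusion started from $Z_0\sim\nu$ is stationary and reversible.

In It\^o form, with $W$ a standard real Brownian motion in $A\otimes B$,
\[
Z_t=Z_0+\frac1{\sqrt{2k}}\int_0^t(\zeta P)(Z_s)\,dW_s+\int_0^tb(Z_s)\,ds.
\]
By \eqref{eq:min}, the drift is
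\[
b=\mathcal L\psi=-\frac{\zeta^2}2\psi+\frac{\zeta^2\nabla\log w+2\zeta\nabla\zeta}{4k}.
\]
Set $\psi=Z_0$, $\psi'=Z_t$ and $v=P_{Z_0}W_t/\sqrt{2kt}$. Properties (i) and (ii) hold by construction.

For (iii), put $R=\zeta P$. Reversibility and the spectral theorem give
\[
\E\|R(Z_s)-R(Z_0)\|^2=2\langle R,(1-e^{s\mathcal L})R\rangle_\nu
\le2s\langle R,-\mathcal LR\rangle_\nu\le\frac s{2k}\,\E_\nu|\nabla R|^2.
\]
Since $\|P\|^2=k$ and $|\nabla(|\psi\rangle\langle\psi|)|^2=4k$, we have $|\nabla R|^2\le4|\nabla Q|^2+16k+2k|\nabla\zeta|^2$. By the It\^o isometry, the martingale part of $e$ has mean square
\[
\frac1k\int_0^t\E\|R(Z_s)-P_{Z_0}\|^2ds
\le\frac{t^2}{2k^2}\,\E_\nu|\nabla R|^2+2t\,\E_\nu(1-\zeta)^2.
\]
The drift part has mean square at most $t^2\E_\nu\|b\|^2$. Choosing $\zeta$ so that the cutoff terms are at most $t^2$, we get, for a universal $C$,
\begin{equation}\label{eq:cond}
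\E\big[\|e\|^2\mid j\big]\le Ct^2\left(1+\frac{\E_\nu|\nabla Q|^2+\E_\nu|\nabla\log p_j|^2}{k^2}\right).
\end{equation}

Now average over $j$. The posteriors average to $\mu$, so the term $\E_\nu|\nabla Q|^2$ averages to at most $4k^2\kappa$. For a unit vector $u\in T_\psi$, the derivative $\dot\Psi$ of $\psi^{\otimes n}$ along $u$ has squared norm $n$. Cauchy--Schwarz gives $(\partial_up_j)^2\le4p_j\langle\dot\Psi,E_j\dot\Psi\rangle$. Summing over $j$ and over $2k$ directions yields $\sum_j|\nabla p_j|^2/p_j\le8nk$. Hence $\E_\nu|\nabla\log p_j|^2$ averages to at most $8nk$, and (iii) follows from \eqref{eq:cond}.
\end{proof}

\subsection{The fidelity bound}

Let $\beta$ be the Bures metric on positive semidefinite matrices. Uhlmann's theorem says that
\[
\beta(\rho(\varphi),\rho(\psi))=\min_U\|\varphi-\psi U\|,
\]
where $U$ ranges over unitaries on $B$ and the vectors need not be normalized. For states, $\beta^2=2-2\sqrt F\le2(1-F)$.

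The quantity $g_\psi(v)$ describes an infinitesimal step. Our step may be much longer than every Schmidt coefficient of $\psi$, so a Taylor expansion of $\beta$ is not available. The following geometric inequality replaces it.

\begin{lemma}\label{lem:chord}
For all $\psi\ne0$ and all $v$,
\[
g_\psi(v)\le\beta^2(\rho(\psi+v),\rho(\psi))+\beta^2(\rho(\psi-v),\rho(\psi)).
\]
\end{lemma}

\begin{proof}
Write $\psi\pm v=\psi U_\pm+e_\pm$ with optimal unitaries $U_\pm$. Put $x=\psi(U_++U_-)/2$ and $y=\psi(U_+-U_-)/2$. Then
\[
\psi=x+\tfrac12(e_++e_-),\qquad v=y+\tfrac12(e_+-e_-).
\]
Let $Y$ be Hermitian. The vectors $x\pm y=\psi U_\pm$ have the same marginal, so $\mathrm{Re}\langle x,Yy\rangle=0$. Also $\|Yy\|\le\|Y\psi\|$, because $(U_+-U_-)/2$ is a contraction. Therefore
\begin{align*}
|\mathrm{Re}\langle Y\psi,v\rangle|
&=\tfrac12\big|\mathrm{Re}\langle Y\psi,e_+-e_-\rangle+\mathrm{Re}\langle e_++e_-,Yy\rangle\big|\\
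&\le\tfrac12\|Y\psi\|\big(\|e_+-e_-\|+\|e_++e_-\|\big)
\le\|Y\psi\|\sqrt{\|e_+\|^2+\|e_-\|^2}.\qedhere
\end{align*}
\end{proof}

Take the variables of Lemma~\ref{lem:couple}. Write $\rho=\rho(\psi)$, $\rho'=\rho(\psi')$ and $\beta_t=\beta(\rho(\psi+\sqrt t\,v),\rho)$. Since $v$ and $-v$ have the same law given $\psi$, Lemma~\ref{lem:chord} gives the first inequality below. The other two follow from Uhlmann's formula and the triangle inequality:
\begin{equation}\label{eq:beta}
\E\beta_t^2\ge\frac{t\alpha}2,\qquad\beta_t\le\sqrt t\,\|v\|,\qquad\beta_t\le\beta(\rho',\rho)+\|e\|.
\end{equation}

Suppose that $\Pr[1-F(\rho,\sigma_j)\ge\epsilon]\le\alpha^2/64$. Let $\mathcal B$ be the event that this failure occurs for $\rho$ or for $\rho'$, so $\Pr[\mathcal B]\le\alpha^2/32$. As $\E\|v\|^4=1+1/k\le2$, Cauchy--Schwarz gives $\E[\beta_t^2\mathbf 1_{\mathcal B}]\le t\alpha/4$. Outside $\mathcal B$ we have $\beta(\rho',\rho)\le2\sqrt{2\epsilon}$, and hence $\beta_t^2\le16\epsilon+2\|e\|^2$. Thus
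\[
\frac{t\alpha}4\le16\epsilon+2C_0t^2\Lambda^2.
\]
Taking $t=\alpha/(16C_0\Lambda^2)$ gives $\epsilon\ge\alpha^2/(2048C_0\Lambda^2)$. This proves the first half of Theorem~\ref{thm:main}.

\subsection{The trace distance bound}

A Bures displacement of size $\sqrt t$ can have trace norm of order only $t$. This happens when it adds weight where $\rho$ had almost none. Reversibility rules this out on average: a step loses weight as often as it gains it, and only the linear term of a step can remove weight. Put
\[
\dot\rho=v\psi^\dagger+\psi v^\dagger,\qquad a=\E\|\dot\rho\|_1,
\]
so that
\begin{equation}\label{eq:expand}
\rho(\psi+\sqrt t\,v)=\rho+\sqrt t\,\dot\rho+t\,vv^\dagger.
\end{equation}
The number $a$ depends only on $X$. We have $\|\dot\rho\|_1\le2\|v\|$, so $a\le2$.

\begin{lemma}\label{lem:a}
There is a universal $c_1>0$ such that $a^2\ge c_1\alpha^3/\kappa$.
\end{lemma}

\begin{proof}
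Apply Lemma~\ref{lem:couple} with $n=0$. Let $h(\rho,\rho')$ be the supremum of $\sum_i(\sqrt{f_i}-\sqrt{f_i'})_+^2$ over all measurements $\{M_i\}$ on $A$, where $f_i=\Tr M_i\rho$ and $f'_i=\Tr M_i\rho'$. By Fuchs and Caves~\cite{FC}, $\beta^2(\rho,\rho')$ is the supremum of $\sum_i(\sqrt{f_i}-\sqrt{f'_i})^2$. Hence $\beta^2(\rho,\rho')\le h(\rho,\rho')+h(\rho',\rho)$, and exchangeability gives
\[
\E\beta^2(\rho,\rho')\le2\,\E h(\rho,\rho').
\]

Fix a measurement and put $\tilde f_i=\|M_i^{1/2}(\psi+\sqrt t\,v)\|^2$. The triangle inequality gives $|\tilde f_i^{1/2}-\sqrt{f_i'}|\le\|M_i^{1/2}e\|$. Since the last term of \eqref{eq:expand} is positive semidefinite,
\[
(\sqrt{f_i}-\tilde f_i^{1/2})_+^2\le(f_i-\tilde f_i)_+\le\sqrt t\,|\Tr M_i\dot\rho|.
\]
Summing over $i$ shows that $h(\rho,\rho')\le2\sqrt t\,\|\dot\rho\|_1+2\|e\|^2$. With \eqref{eq:beta} we obtain
\[
\frac{t\alpha}2\le2\,\E\beta^2(\rho,\rho')+2\,\E\|e\|^2\le8\sqrt t\,a+10C_0t^2\kappa.
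\]
Taking $t=\alpha/(40C_0\kappa)$ gives $a\ge\alpha\sqrt t/32$, which is the claim.
\end{proof}

Return to the algorithm on $n$ copies, and suppose that $\Pr[\|\rho-\sigma_j\|_1\ge\eta]\le a^2/32$. Let $\mathcal B$ now be the event that this failure occurs for $\rho$ or for $\rho'$. Then $\E[\|\dot\rho\|_1\mathbf 1_{\mathcal B}]\le2\sqrt{\Pr[\mathcal B]}\le a/2$. Outside $\mathcal B$, equation \eqref{eq:expand} and the identity $\psi+\sqrt t\,v=\psi'-e$ give
\[
\sqrt t\,\|\dot\rho\|_1\le2\eta+t\|v\|^2+2\|e\|+\|e\|^2.
\]
So whenever $t\Lambda\le1$,
\[
\tfrac12\sqrt t\,a\le2\eta+C_1t\Lambda,\qquad C_1=(1+\sqrt{C_0})^2.
\]
The choice $\sqrt t=a/(4C_1\Lambda)$ is allowed and gives $\eta\ge a^2/(32C_1\Lambda)$. Lemma~\ref{lem:a} now completes the proof of Theorem~\ref{thm:main}.

\subsection{Bounding the visibility and the curvature}

The next identity is a local form of the known principle that quantum information cannot be hidden from both halves of a pure state~\cite{HW,MPSS}.

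\begin{lemma}\label{lem:vis}
The visibilities of the two marginals satisfy $\alpha_A+\alpha_B=1$.
\end{lemma}

\begin{proof}
Pad with zeros and choose bases so that $\psi$ is the square matrix $\mathrm{diag}(\sqrt{\lambda_i})$. For $i<l$ with $\lambda_i+\lambda_l>0$, the entries $(i,l)$ and $(l,i)$ contribute
\[
\frac{|v_{il}\sqrt{\lambda_l}+\overline{v_{li}}\sqrt{\lambda_i}|^2}{\lambda_i+\lambda_l}
\]
to $g_\psi(v)$. A diagonal entry with $\lambda_i>0$ contributes $(\mathrm{Re}\,v_{ii})^2$. The average of $g_\psi(v)$ over the phase of $v$ is therefore
\[
\sum_{i,l:\ \lambda_i+\lambda_l>0}\frac{\lambda_l}{\lambda_i+\lambda_l}\,|v_{il}|^2.
\]
For the marginal on $B$ the numerator is $\lambda_i$. Almost every $\psi$ has the largest rank occurring in $X$. At such a point a tangent vector has $v_{il}=0$ whenever $\lambda_i=\lambda_l=0$, since otherwise a minor of the next size would have nonzero derivative along $X$. The two sums thus add up to $\|v\|^2$.
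\end{proof}

Let $M\to X$ be a birational morphism from a smooth projective variety. Write $K$ for the canonical class of $M$ and $L$ for the pullback of the hyperplane class. The following is the usual computation of the energy of a Gauss map from its degree. In particular it shows that $\kappa$ is always finite.

\begin{lemma}\label{lem:curv}
We have $\kappa\le3+\dfrac{K\cdot L^{k-1}}{k\,L^k}$. If $X$ is the closure of an orbit of a connected algebraic subgroup of $GL(A\otimes B)$, then $\kappa\le3$.
\end{lemma}

\begin{proof}
Let $D$ be a line bundle on $M$. Suppose that $s$ is a nonzero holomorphic section of $D\otimes\bigwedge^{k+1}(A\otimes B)$ which, at a generic point, is a Pl\"ucker vector of the range of $Q$. In local trivializations $\log\|s\|^2$ is plurisubharmonic, and
\[
\gamma=\frac i{2\pi}\partial\bar\partial\log\|s\|^2
\]
is a closed positive current representing $c_1(D)$. If $z$ is a local holomorphic lift of $M\to X$, then $\omega=\frac i{2\pi}\partial\bar\partial\log\|z\|^2$ is smooth and semipositive, and represents $L$. The measure $\mu$ projects to $\omega^k/L^k$.

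Let $H(\tau)$ be a holomorphic frame for the range of $Q$ along a complex curve, orthonormal at $\tau=0$. At that point
\[
\partial_\tau\partial_{\bar\tau}\log\det H^\dagger H=\|(I-Q)H'\|^2.
\]
The derivatives of $Q$ in the real and imaginary directions of $\tau$ each have squared norm $2\|(I-Q)H'\|^2$. Hence $|\nabla Q|^2\omega^k=4k\,\gamma\wedge\omega^{k-1}$ on a Zariski open set. Positivity of $\gamma$ gives
\[
\E|\nabla Q|^2\le4k\,\frac{D\cdot L^{k-1}}{L^k}.
\]

For the first claim take $s=z\wedge\partial_1z\wedge\dots\wedge\partial_kz$ in local coordinates, for which $D=K+(k+1)L$. For the second take $s=z\wedge Y_1z\wedge\dots\wedge Y_kz$, with $Y_1,\dots,Y_k$ chosen in the Lie algebra so that $s$ is nonzero at one point of the orbit. Then $D=(k+1)L$. In both cases use $1+(k+1)/k\le3$.
\end{proof}

\subsection{Proofs of the corollaries}

An algorithm that succeeds with probability $2/3$ on every input can be repeated a constant number of times, returning an estimate within $2\delta$ of more than half of the estimates. The error becomes $3\delta$, and the failure probability drops below any fixed constant. So if $\alpha\ge1/2$ and $\kappa\le3$, Theorem~\ref{thm:main} gives $n=\Omega(k/\delta^2)$ for $\delta\le\delta_0$. It is enough that the algorithm works for $\mu$-almost every $\psi$.

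\begin{proof}[Proof of Corollary~\ref{cor:orbit}]
We may assume $m\ge1$. Let $X$ be the closure of the orbit of $\sqrt{\rho_0}$ under left multiplication by $G$. The orbit has full measure in $X$ and maps smoothly onto $\mathcal F$, so $m\le2k$. Lemma~\ref{lem:curv} gives $\kappa\le3$.

At a point $\psi$ of the orbit, $T_\psi$ consists of the vectors $(Y-\langle\psi,Y\psi\rangle)\psi$ with $Y$ in the Lie algebra of $G$. Let $V$ be the real subspace obtained from Hermitian $Y$. The Lie algebra is closed under adjoints, so $V+iV=T_\psi$ and $\dim_\R V\ge k$. On $V$ we have $g_\psi(u)=\|u\|^2$. The nonnegative quadratic form $g_\psi$ therefore has trace at least $k$ on the $2k$-dimensional real space $T_\psi$, and $\alpha\ge1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
The sets $\{p_\theta>p_{\theta'}\}$ are preimages under $T$ of halfspaces, so they form a class of VC dimension at most $k+1$. The minimum distance estimator then has expected error $O(\sqrt{k/n})$~\cite{DL}.

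For the lower bound, let $\Phi(\theta)=\log\E e^{\theta\cdot T}$. The gradient of $\Phi$ maps $\R^k$ diffeomorphically onto the interior of the convex hull $\mathcal K$ of the essential range of $T$. Thus
\[
\pi_T(\theta)=\det\Phi''(\theta)/\mathrm{vol}(\mathcal K)
\]
is a probability density. We claim that, for $\theta\sim\pi_T$, every estimator has error at least $c'/\sqrt{3+n/k}$ with probability at least $c'$, for a universal $c'>0$. Repetition as above then finishes the proof.

First let $T$ take finitely many rational values. By sufficiency we may take its essential range as the sample space, and by rescaling we may take the values to be integers. Apply the previous proof to $G=\{\mathrm{diag}(z^{T(x)})_x:z\in(\C^*)^k\}$, with the base measure on the diagonal of $\rho_0$. The orbit has dimension $k$. In the coordinates $z=e^{\theta/2+i\varphi}$ the marginal is $p_\theta$ and the potential of $\omega$ is $\Phi(\theta)$. So $\mu$ induces $\pi_T$, and the claim follows from Theorem~\ref{thm:main}.

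In general, approximate $T$ uniformly by statistics $T^{(l)}$ of this kind. Then $\pi_{T^{(l)}}\to\pi_T$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. Also $p^{(l)}_\theta\to p_\theta$ in total variation for each $\theta$. For fixed $n$, the joint laws of $\theta$ and the samples therefore converge in total variation. The claim passes to the limit with $c'$ halved.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mps}]
Put $\ell=\lceil\log_q\chi\rceil$ and $\chi_i=\min(\chi,q^{N-i})$ for $\ell\le i\le N$. Fix a $\chi$-dimensional subspace $V_\ell$ of the first $\ell$ sites. Let $M$ parametrize the sequences of subspaces
\[
V_i\subseteq V_{i-1}\otimes\C^q,\qquad\dim V_i=\chi_i,\qquad\ell<i\le N.
\]
This is a tower of Grassmann bundles, so it is smooth and projective. Its dimension is
\[
k=\sum_{i>\ell}\chi_i(q\chi_{i-1}-\chi_i)\ge(N-2\ell)(q-1)\chi^2\ge Nq\chi^2/4.
\]

The line $V_N$ is a matrix product state of bond dimension at most $\chi$. Let $X$ be the set of these lines. Since $q\chi_i\ge\chi_{i-1}$, a generic $V_i$ has support $V_{i-1}$ on the first $i-1$ sites. By downward induction, a generic state in $X$ has support $V_i$ on the first $i$ sites. It therefore determines the sequence, and $M\to X$ is birational.

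Let $h_i=c_1(V_i^*)$. These classes are nef, because each $V_i$ is a subbundle of a trivial bundle, and $h_\ell=0$. The relative tangent bundle at step $i$ is $\mathrm{Hom}(V_i,(V_{i-1}\otimes\C^q)/V_i)$. With $\chi_{N+1}=0$, this gives
\[
-K=q\sum_{i>\ell}(\chi_{i-1}h_i-\chi_ih_{i-1})=q\sum_{i>\ell}(\chi_{i-1}-\chi_{i+1})h_i.
\]
The coefficients are nonnegative. Hence $K\cdot L^{k-1}\le0$, and $\kappa\le3$ by Lemma~\ref{lem:curv}.

For (a), embed $X$ in $\PP(A\otimes B)$ by a Stinespring isometry of $\mathcal N$. This leaves $k$ and $\kappa$ unchanged. The marginal on $B$ is the image of the marginal on $A$ under a fixed channel, so monotonicity of the quantum Fisher information gives $\alpha_B\le\alpha_A$. For (b), choose $V_\ell$ invariant under the swap of the two factors of every site. The swap then preserves $X$ and $\mu$, so $\alpha_B=\alpha_A$. In both cases Lemma~\ref{lem:vis} gives $\alpha_A\ge1/2$.
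\end{proof}

\section{Conclusion}

For a family of purifications with bounded curvature, the parameter count is a lower bound for learning at least one of the two marginals. This holds at every rank and every accuracy below a constant, in both fidelity and trace distance. Unlike the reduction of~\cite{Yuen}, the argument never reconstructs the purification, which is why it pays nothing for the rank. Known upper bounds show that it is tight for rank-$r$ states and for exponential families. We do not prove matching upper bounds in general, and we have not optimized the powers of $\alpha$ and $\kappa$.

Two questions remain: (a) whether purifications by tensor networks with loops, such as PEPS, obey the same bound with a universal constant, and (b) whether Corollary~\ref{cor:exp} has a lower bound analogue for the Gibbs states of an arbitrary $k$-dimensional space of noncommuting Hamiltonians.

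An obstacle to (a) is that the curvature cannot simply be dropped from Theorem~\ref{thm:main}. Take a generic $k$-plane $\Pi\subseteq\PP^{d-1}$, so that at most $k$ coordinates vanish at any of its points. Let $X$ be an irreducible component of
\[
\Big\{\sum_ix_i|i\rangle|i\rangle:[x_1^p:\dots:x_d^p]\in\Pi\Big\}.
\]
It has dimension $k$ and visibility $1/2$. Normalize $\max_i|x_i|=1$. By compactness of $\Pi$, there is an $\eta>0$ independent of $p$ such that all but $k$ of the $|x_i|$ lie in $[\eta^{1/p},1]$. For large $p$, both marginals of every state in $X$ are therefore within $O(k/d)$ of $I/d$ in trace distance, and can be learned to that accuracy with no copies. A positive answer to (a) must use more about tensor networks than their dimension.

\end{document}
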